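# Feature Encoding and Information Discrepancy in Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the coordinates in which features are reported affect strategic learning when the decision rule is hidden. Bechavod, Podimata, Wu and Ziani showed that if groups infer the rule from their peers, then the welfare-maximizing rule can lower the true quality of a group, and generally differs from the accurate rule. We ask whether these effects survive an invertible linear re-encoding of the features, common to all groups and chosen without knowledge of the ground truth. For two groups the harm never survives: whatever their information and costs, one encoding makes the equilibrium harmless for every ground truth. For three groups it can happen that, under every encoding, some ground truth makes the equilibrium rule the worst possible one for some group. For any number of groups with proportional costs, we characterize when harm can be eliminated, show that it can always be made arbitrarily small, and find the optimal worst-case exponent for the ill-conditioning this requires. Under the same cost assumption, an essentially unique encoding makes the welfare-maximizing rule perfectly accurate. Any two of accuracy, welfare maximization and (approximate) do-no-harm can then be attained together, and we determine when all three hold exactly.

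## 1 Introduction

Applicants for loans and jobs adapt to scoring rules that they cannot inspect. In the model of Bechavod et al. [3], they estimate the rule from the features and scores of their peers. Each group's data spans a subspace, so each group learns only a projection of the rule. A principal who maximizes total improvement may then lead an entire group to lower its true quality. The principal must also generally choose between maximizing improvement and scoring accurately.

These conclusions use the Euclidean norm twice. Agents select the minimum-norm rule consistent with their data, and the principal optimizes over rules of norm at most one. But features such as income, debt and education have no canonical norm. A bank may ask for income and expenses, or for income and net savings. The two forms contain the same information and leave the cost of every real action unchanged, yet they define different games.

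Since the institution designs the form, it is natural to ask: *which adverse effects of information discrepancy belong to the population, and which can be removed by a change of coordinates?*

### 1.1 Our Work

We add one step to the model of [3]. Before the ground truth is selected, the institution fixes an invertible linear encoding of the features (Secs. 2 and 3). Table 1 summarizes what this achieves.

**Two Groups.** For arbitrary subspaces and cost matrices, we construct an encoding under which neither group is harmed, for any ground truth (Sec. 4.1).

**Three or More Groups.** With three groups, harm can be unavoidable. When all groups share a subspace we obtain a dichotomy: either some encoding is harmless, or every encoding has the largest possible harm (Sec. 4.2).

**Proportional Costs.** We characterize the populations that have a harmless encoding. Harm at most $\varepsilon$ is always attainable in dimension $d$ with condition number $O(\varepsilon^{-(d-1)})$, and the exponent is optimal (Sec. 4.3).

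**Accuracy.** Under proportional costs, an essentially unique encoding makes the welfare-maximizing rule agree with the true rule. A contractive iteration computes it (Sec. 4.4).

| Costs | Zero harm | Arbitrarily small harm | Accurate equilibrium |
|---|---|---|---|
| Identical | iff $m\le3$ | all $m$ | all $m$ |
| Proportional | iff $m=2$ | all $m$ | all $m$ |
| Arbitrary | iff $m=2$ | iff $m=2$ | no $m$ |

*Table 1: The numbers of groups $m\ge2$ for which every population has an encoding with the stated property.*

### 1.2 Related Work

Three lines of work are relevant. The first concerns agents with incomplete information, and its closest member is [3]. That paper gives conditions for do-no-harm in fixed coordinates, and raises the trade-off between accuracy and improvement as a direction for further study. Efthymiou et al. [7] adopt its peer-learning model, impose fairness constraints on the rule, and bound the resulting loss. Ghalme et al. [10], Cohen et al. [6] and Avasarala et al. [1] study opacity, partial disclosure and noisy signals, respectively. We impose no fairness constraint on the rule and disclose nothing about it. To our knowledge, the choice of coordinates in this model has not been studied.

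The second concerns the principal's objectives and instruments. Shavit et al. [15] treat accuracy and improvement as separate objectives for a published rule. Kaur et al. [12] use feature selection and regularization to limit the prediction error caused by manipulation. Our encodings discard no information, and they affect what agents infer about an unpublished rule.

The third supplies tools. Conditions under which subspaces can be transformed so that a weighted sum of their projections is scalar go back to King [13], Barthe [2], Forster [8] and Bennett et al. [4]. Theorem 4.8 is an application of that theory, and Lemma A.1 is known. The commutation condition of Lemma 4.7 also describes critical points of the fusion frame potential studied in [5, 14]. We borrow maximal-volume row selection from numerical linear algebra [11]. Our use of Thompson's metric for a matrix fixed-point equation follows Sra and Hosseini [16] and Weber and Sra [18].

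## 2 Model and Preliminaries

There are $m$ groups and $d\ge2$ features. The unmodified features of group $g$ span a nonzero subspace $S_g\subseteq\mathbb R^d$. Moving by $\Delta$ costs its members $\frac12\Delta^\top A_g\Delta$, where $A_g$ is symmetric positive definite (PD). We call $(S_g,A_g)_{g\le m}$ a *population*, and write
$$B_g=A_g^{-1},\qquad V=S_1+\dots+S_m .$$
An agent with features $x$ has true quality $\langle w^\star,x\rangle$.

An *encoding* is an invertible linear map $L$. The interaction is that of [3], played on the reported features $Lx$.

> **Interaction Protocol**
> 1. The institution, knowing the population, fixes $L$.
> 2. Nature selects $w^\star$.
> 3. The principal, knowing $w^\star$, chooses a hidden rule $w$ with $\|w\|\le1$, and scores $x$ by $\langle w,Lx\rangle$.
> 4. Each group fits the minimum-norm least-squares rule to the reports and scores of unmodified peers spanning its subspace.
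> 5. Agents move so as to maximize estimated score minus cost.

The first two steps come in this order because an encoding depending on $w^\star$ could reveal the rule, for instance by listing the score as a feature.

The *improvement* $\mathcal I_g(w)$ is the change in true quality of a member of group $g$. The equilibrium rule $w_{\rm SW}$ maximizes $\sum_g\mathcal I_g(w)$ over the unit ball, and $w_g$ maximizes $\mathcal I_g(w)$. As in [3], we disregard ground truths for which the sum vanishes identically.

**Definition 2.1 (Harm).** $\mathrm{Harm}(L)$ is the least $\eta\ge0$ such that $\mathcal I_g(w_{\rm SW})\ge-\eta\,\mathcal I_g(w_g)$ for all $g$ and all $w^\star$. The encoding is *harmless* if $\mathrm{Harm}(L)=0$.

Matrix norms are operator norms unless marked otherwise. We write $\kappa(L)=\|L\|\|L^{-1}\|$, $[P,Q]=PQ-QP$, and $\mathbf 1$ for the all-ones vector.

## 3 Equilibrium Computation

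In reported coordinates, the subspaces are $LS_g$, the inverse cost matrices are $LB_gL^\top$, and the ground truth is $L^{-\top}w^\star$. Let $\Pi_g$ be the orthogonal projection onto $LS_g$. The rules that fit group $g$'s data form the set $w+(LS_g)^\perp$, whose shortest element is $\Pi_gw$. By the first-order condition, the group's reports move by $LB_gL^\top\Pi_gw$. Pairing this with $L^{-\top}w^\star$ gives the formulas of [3, Sec. 3] in the new coordinates.

**Lemma 3.1.** Let $v_g=\Pi_gLB_gw^\star$ and $v=\sum_gv_g$. Then
$$\mathcal I_g(w)=\langle v_g,w\rangle,\qquad w_{\rm SW}=v/\|v\|,\qquad \mathcal I_g(w_g)=\|v_g\| .$$

Thus $\mathrm{Harm}(L)\in[0,1]$ is the least $\eta\ge0$ for which
$$\langle v_g,v\rangle\ge-\eta\|v_g\|\|v\|\quad\text{for all }g,\ w^\star. \tag{1}$$

**Definition 3.2 (Accuracy).** An encoding is *accurate* if there is $\lambda>0$ such that $\langle v,Lx\rangle=\lambda\langle w^\star,x\rangle$ for all $w^\star$ and all $x\in V$.

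Under an accurate encoding, equilibrium scores equal true qualities up to a common positive factor.

**Remark 3.3.** Neither harm nor accuracy changes if $L$ is followed by a scaling or an isometry. So $L$ may take values in any $d$-dimensional Euclidean space. Encodings also compose, so we may simplify a population by a preliminary encoding.

## 4 Equilibrium Analysis

We begin with arbitrary costs, then specialize to proportional costs, and finally turn to accuracy. All proofs appear in Appendix A.

### 4.1 Do-No-Harm for Two Groups

**Example 4.1.** The example of harm in [3, Example 4.1] has
$$A_1=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad A_2=\begin{pmatrix}4&-4\\-4&8\end{pmatrix},\quad S_1=\mathrm{span}\{(1,-1)\},\quad S_2=\mathrm{span}\{(1,0)\}.$$
For $L=I$ and $w^\star=(0,1)$, we get $\langle v_2,v\rangle=-5/16$. If the form asks for $(x_1+x_2,\,x_2)$ instead, then $v_1=(0,1)$ and $v_2=(1/2,0)$, and both groups improve.

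In this example it suffices to make the subspaces orthogonal. That is impossible when they intersect, and on the intersection the two cost matrices may favor opposite movements. Our first theorem shows that this conflict can always be resolved.

Let $C=S_1\cap S_2$. Let $\theta\in(0,\pi/2]$ be the smallest angle between $S_1\cap C^\perp$ and $S_2\cap C^\perp$, with $\theta=\pi/2$ if either is zero.

**Theorem 4.2.** Every population of two groups has an encoding under which $\langle v_1,v_2\rangle\ge0$ for all $w^\star$. This encoding is harmless, and it guarantees
$$\mathcal I_g(w_{\rm SW})\ \ge\ \frac{\mathcal I_g(w_g)^2}{\mathcal I_1(w_1)+\mathcal I_2(w_2)},\qquad g=1,2 .$$
In coordinates where $A_1=I$, it can be chosen with $\kappa(L)\le d/\sin(\theta/2)$.

The construction diagonalizes both costs, and selects $\dim C$ of the resulting coordinates as the features both groups understand. On each of these, the groups agree about the direction of improvement. All other features are chosen to vanish on $C$, and each is understood by at most one group.

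**Remark 4.3.** Both groups improve strictly for almost every $w^\star$, and the same encoding stays harmless if the principal reweights the groups. Some ill-conditioning is necessary: there are populations with $A_1=I$ and $\theta=\pi/2$ for which every harmless encoding has $\kappa(L)\ge\sqrt d$.

### 4.2 Unavoidable Harm for Three Groups

Three cost matrices need not be simultaneously diagonalizable, and Theorem 4.2 does not extend to them. For groups with a common subspace we can say exactly what happens.

**Theorem 4.4.** Suppose $S_1=\dots=S_m=S$.

1. If $S$ has a complement $E$ with $A_1E=\dots=A_mE$, then a harmless encoding exists.
2. Otherwise, for every encoding there are $g$ and $w^\star$ such that $v_g=-v\ne0$. In particular $w_{\rm SW}=-w_g$ and $\mathrm{Harm}(L)=1$.

If $m\ge3$ and $S\ne\mathbb R^d$, the second case holds for almost all cost matrices.

Under full information we may take $E=0$, so cost disparities alone never force harm. The second case involves a direction that no group observes. The next result shows that harm can be unavoidable even without such a direction.

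**Proposition 4.5.** There is a population in $\mathbb R^3$ with $S_1=S_2=\mathbb R^3$ and $\dim S_3=1$ for which $\inf_L\mathrm{Harm}(L)>0$.

### 4.3 Do-No-Harm Under Proportional Costs

To isolate the role of information, suppose that $A_g=A/c_g$, where $c_g>0$ and $\sum_gc_g=1$. Identical costs correspond to $c_g=1/m$. Put
$$F=\sum_gc_g\Pi_g,\qquad u=LA^{-1}w^\star,\qquad\text{so that}\qquad v_g=c_g\Pi_gu,\quad v=Fu .$$

**Example 4.6.** Let $L=A_1=A_2=I$, $S_1=\mathrm{span}\{(1,0)\}$, $S_2=\mathrm{span}\{(1,1)\}$ and $w^\star=(-1,5)$. Then $v_1=(-1,0)$, $v_2=(2,2)$ and $\mathcal I_1(w_{\rm SW})=-1/\sqrt5$.

Corollary 4.4 of [3], which asserts that proportional costs rule out harm, is therefore incorrect as stated. Its proof deduces positive semidefiniteness from the eigenvalues of $\Pi_2\Pi_1$, which need not be symmetric. We use the following criterion in its place.

**Lemma 4.7.** Let $\gamma=\max_g\|[\Pi_g,F]\|$, and let $\lambda_+$ be the least positive eigenvalue of $F$. Then
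$$\gamma/3\le\mathrm{Harm}(L)\le\gamma/\lambda_+ .$$
In particular, $L$ is harmless if and only if every $\Pi_g$ commutes with $F$.

To decide whether such an $L$ exists, define the *density* of a nonzero subspace $W$ by
$$\mu(W)=\frac{\sum_gc_g\dim(S_g\cap W)}{\dim W}.$$
Call $W$ *stable* if every nonzero proper subspace of $W$ has strictly smaller density. A *splitting* is a direct sum $\mathbb R^d=\bigoplus_jW_j$, not necessarily orthogonal, with $S_g=\bigoplus_j(S_g\cap W_j)$ for all $g$.

**Theorem 4.8.** Under proportional costs, a harmless encoding exists if and only if there is a splitting into stable subspaces.

For three groups the condition is explicit.

**Corollary 4.9.** Three groups with proportional costs have a harmless encoding if and only if
$$\max_gc_g<\tfrac12\qquad\text{or}\qquad S_1\cap(S_2+S_3)=(S_1\cap S_2)+(S_1\cap S_3).$$
In particular, three groups with identical costs always have one. There are populations without one for every $m\ge4$ under identical costs, and for every $m\ge3$ under proportional costs.

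Unlike the obstructions of Sec. 4.2, these only prevent harm from being exactly zero. The intuition of [3] that information alone does not cause harm thus holds approximately, in suitable coordinates.

**Theorem 4.10.** Under proportional costs, for every $\varepsilon\in(0,1)$ there is an encoding with $\mathrm{Harm}(L)\le\varepsilon$ and $\kappa(L)=O(\varepsilon^{-(d-1)})$. Conversely, in every dimension $d$ there is a population with proportional costs for which all encodings satisfy $\mathrm{Harm}(L)=\Omega(\kappa(L)^{-1/(d-1)})$. The constants depend only on the population.

### 4.4 Welfare Maximization With Perfect Accuracy

**Example 4.11.** In [3, Example 3.4], $S_1=\mathrm{span}\{e_1,e_3\}$, $S_2=\mathrm{span}\{e_2,e_3\}$ and $A_1=A_2=I$. The equilibrium overweights the shared third feature. Under $L=\mathrm{diag}(1,1,1/\sqrt2)$, however, $L^\top v=w^\star$ for every $w^\star$.

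In general, correcting $F$ by a change of coordinates moves the subspaces, which changes $F$ again. This leads to a fixed-point problem. We keep costs proportional and, after a preliminary encoding by $A^{1/2}$, assume $A=I$. Let $U_g$ be a basis matrix of $S_g$. For a PD operator $G$ on $V$, define the PD operator
$$\Psi(G)=\sum_gc_g\,U_g(U_g^\top GU_g)^{-1}U_g^\top\quad\text{on }V .$$
Thompson's metric is $\delta(G,G')=\min\{r\ge0: e^{-r}G\preceq G'\preceq e^rG\}$.

**Theorem 4.12.** Every population with proportional costs has an accurate encoding. More precisely, when $A=I$:

1. The map $T(G)=\Psi(G)^{-1/2}$ has a unique fixed point $G^\star$, and $\delta(T(G),G^\star)\le\frac12\delta(G,G^\star)$ for all $G$.
2. $L$ is accurate if and only if $L^\top L$ preserves $V$ and restricts there to a positive multiple of $G^\star$.
3. Under an accurate encoding, modified features stay in $V$, so their scores are accurate too.
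4. Some accurate encoding has $\kappa(L)\le\sqrt{\kappa(\Psi(I))}$.

When $V=\mathbb R^d$, the accurate encoding is thus unique up to scaling and isometry.

Under proportional costs, every pair of our three goals is now attainable. Theorem 4.12 gives welfare maximization with accuracy. Theorem 4.10 gives welfare maximization with arbitrarily small harm. Accuracy with no harm follows by taking $L=A^{1/2}$ and deploying the true rule, as in [3, Theorem 4.15]: that rule is then $u$, and $\mathcal I_g(u)=c_g\|\Pi_gu\|^2\ge0$. Whether all three hold exactly can be decided by testing a single encoding.

**Corollary 4.13.** Under proportional costs, some encoding is both accurate and harmless if and only if $A^{1/2}$ is harmless.

Finally, Theorem 4.12 needs its assumption on costs.

**Proposition 4.14.** For every $m\ge2$, some population of $m$ groups has no accurate encoding.

## 5 Conclusion

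In strategic learning from peers, the coordinates on the application form are part of the mechanism. They can always eliminate harm between two groups. Under proportional costs they can also eliminate the conflict between welfare maximization and accuracy. With three groups, some harm belongs to the population itself.

Our results have limitations. An encoding changes both the agents' inference and the principal's unit ball, so we compare improvements only within an encoding, and do not claim that harmless encodings yield more welfare than others. Our constructions use knowledge of the population, and may produce features that are hard to interpret. We leave open the gap between $\sqrt d$ and $d$ in Sec. 4.1, and a characterization for three or more groups when both subspaces and costs are arbitrary.

## A Supplementary Material for Section 4

### A.1 Omitted Proofs from Subsection 4.1

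**Proof of Theorem 4.2.** After encoding by $A_1^{1/2}$ and an isometry, we may assume $B_1=I$ and $B_2=\mathrm{diag}(b_1,\dots,b_d)$ with $b_j>0$.

*Construction.* Let $k=\dim C$, and let $U$ be a $d\times k$ basis matrix of $C$. Choose a set $J$ of $k$ rows maximizing $|\det U_J|$, with $J=\emptyset$ if $k=0$. Put $Z=U_{J^c}U_J^{-1}$. Then $C=\{x:x_{J^c}=Zx_J\}$. By Cramer's rule and maximality, every entry of $Z$ has absolute value at most one.

Let $S_g'=S_g\cap C^\perp$. The orthogonal projection $y$ of $x$ onto $C^\perp$ decomposes uniquely as $y_1+y_2+y_0$, with $y_g\in S_g'$ and $y_0\in V^\perp$. Let $\rho=\sqrt{1+\cos\theta}$ and define
$$Lx=(x_J,\ \rho y_1,\ \rho y_2,\ y_0)\in\mathbb R^J\times S_1'\times S_2'\times V^\perp,$$
where the four factors are orthogonal. The map $x\mapsto x_J$ is a bijection from $C$ to $\mathbb R^J$. Hence $L$ is invertible, and
$$LS_1=\mathbb R^J\times S_1'\times0\times0,\qquad LS_2=\mathbb R^J\times0\times S_2'\times0 .$$

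*Improvement.* Only the first factor contributes to $\langle v_1,v_2\rangle$, so
$$\langle v_1,v_2\rangle=\langle(B_1w^\star)_J,(B_2w^\star)_J\rangle=\sum_{j\in J}b_j(w_j^\star)^2\ge0 .$$
Therefore $\mathcal I_g(w_{\rm SW})=\langle v_g,v\rangle/\|v\|\ge\|v_g\|^2/(\|v_1\|+\|v_2\|)$.

*Conditioning.* From $|\langle y_1,y_2\rangle|\le\cos\theta\,\|y_1\|\|y_2\|$ we obtain
$$\|y\|^2\le\rho^2\|y_1\|^2+\rho^2\|y_2\|^2+\|y_0\|^2\le\cot^2(\theta/2)\,\|y\|^2 .$$
The upper bound gives $\|L\|^2\le1+\cot^2(\theta/2)=1/\sin^2(\theta/2)$. Since $x-y\in C$, in the coordinates $(J,J^c)$ we have
$$x=(x_J,Zx_J)+(0,\ y_{J^c}-Zy_J).$$
Let $\beta^2=1+\|Z\|^2\le1+k(d-k)\le1+d^2/4$. Then
$$\|x\|\le\beta(\|x_J\|+\|y\|)\le\sqrt2\,\beta\,\|Lx\|\le d\,\|Lx\|,$$
using $d\ge2$. Thus $\|L^{-1}\|\le d$. ∎

### A.2 Omitted Proofs from Subsection 4.2

**Proof of Theorem 4.4.** *Part 1.* The hypothesis is preserved by encodings, so assume $\sum_gB_g=I$. Let $K$ be the common value of $A_gE$. Then $B_gK=E$ for all $g$. Summing gives $K\subseteq E$, and so $K=E$ by dimension. Thus $E$ is invariant under the symmetric matrices $B_g$, and the orthogonal projection $P$ onto $E^\perp$ commutes with them.

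Let $Q$ project orthogonally onto $S^\perp$, and put $Lx=(Px,Qx)\in E^\perp\times S^\perp$. Since $\mathbb R^d=S\oplus E$, this is an encoding with $LS=E^\perp\times0$. So $v_g=(PB_gw^\star,0)$ and $v=(Pw^\star,0)$, and $\langle v_g,v\rangle=\langle B_gPw^\star,Pw^\star\rangle\ge0$.

*Part 2.* Given $L$, let $E=L^{-1}((LS)^\perp)$, which is a complement of $S$. Write $B=\sum_hB_h$. As linear maps of $w^\star$,
$$\ker v_g=A_gE,\qquad \ker v=B^{-1}E,\qquad \ker(v+v_g)=(B+B_g)^{-1}E .$$
These three spaces have the same dimension. Suppose that $v_g=-v\ne0$ never occurs. Then $\ker(v+v_g)\subseteq\ker v$, so these two kernels coincide. Hence $v_g$ vanishes on $\ker v$, which gives $A_gE=\ker v$. This holds for every $g$, so we are in the first case.

*Almost all costs.* Let $m\ge3$ and $S\neq\mathbb R^d$. In the first case, $E$ is a nonzero proper subspace invariant under $T_2=A_1^{-1}A_2$ and $T_3=A_1^{-1}A_3$. This is impossible if the $d^2$ matrices
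$$T_2^i(T_3-I)T_2^j,\qquad 0\le i,j<d,$$
span all $d\times d$ matrices. They do so exactly when a certain determinant, a rational function of the costs, is nonzero. For $A_1=I$, $A_2=\mathrm{diag}(1,\dots,d)$ and $A_3=I+\mathbf 1\mathbf 1^\top$, the matrices are $(A_2^i\mathbf 1)(A_2^j\mathbf 1)^\top$, which are independent by Vandermonde's formula. So the determinant is nonzero almost everywhere. ∎

**Proof of the lower bound in Remark 4.3.** Take $S_1=S_2=\mathrm{span}\{\mathbf 1\}$, $A_1=I$ and $A_2=\mathrm{diag}(1,\dots,d)$. If $L$ is harmless, Part 2 above shows that the hyperplane $E=L^{-1}((L\mathbf 1)^\perp)$ is $A_2$-invariant. Hence $E=e_j^\perp$ for some $j$. Then $L(e_j-\mathbf 1)\perp L\mathbf 1$, so $\|Le_j\|\ge\|L\mathbf 1\|$ and $\kappa(L)\ge\sqrt d$. ∎

**Proof of Proposition 4.5.** Let $S_3=\mathrm{span}\{\mathbf 1\}$, $B_1=\frac1{72}\mathrm{diag}(1,36,71)$ and $B_2=I-B_1$. Let $B_3$ be PD with distinct eigenvalues and eigenvectors $(-1,2,2)$, $(2,-1,2)$, $(2,2,-1)$.

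Suppose that $\mathrm{Harm}(L_n)\to0$, with $\|L_n\|=1$. Along a subsequence, $L_n\to L\neq0$, where $L$ may be singular, and $L_n\mathbf 1/\|L_n\mathbf 1\|\to p$. Then $L\mathbf 1=tp$ for some $t\ge0$. Passing to the limit in (1), the vectors
$$v_1=LB_1w^\star,\qquad v_2=LB_2w^\star,\qquad v_3=pp^\top LB_3w^\star$$
and their sum $v$ satisfy $\langle v_g,v\rangle\ge0$ for all $w^\star$.

Put $\phi=L^\top p$. The inequality for group 3 reads
$$\langle B_3\phi,w^\star\rangle\,\langle\phi+B_3\phi,w^\star\rangle\ge0\quad\text{for all }w^\star.$$
Two linear forms with nonnegative product are linearly dependent. Hence $B_3\phi=\beta\phi$ for some $\beta>0$, where possibly $\phi=0$. It follows that $L^\top v=Kw^\star$, where $K=L^\top L+\beta\phi\phi^\top$ is nonzero and positive semidefinite. Moreover,
$$K\mathbf 1=t(1+\beta)\phi. \tag{2}$$

The inequalities for $g=1,2$ say that $B_gK+KB_g\succeq0$. If $b_i$ are the diagonal entries of $B_g$, the $2\times2$ principal minors give
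$$|K_{ij}|\le\frac{2\sqrt{b_ib_j}}{b_i+b_j}\sqrt{K_{ii}K_{jj}} .$$
For each $i\ne j$, the entries $b_i,b_j$ differ by a factor of at least 36 in one of $B_1,B_2$. Since $12/37<1/3$, we get $|K_{ij}|\le\frac13\sqrt{K_{ii}K_{jj}}$.

Rescale $K$ so that $\max_iK_{ii}=1$. Then $(K\mathbf 1)_i\ge K_{ii}-\frac23\sqrt{K_{ii}}$. So every entry of $K\mathbf 1$ is at least $-1/9$, and some entry is at least $1/3$. By (2), $K\mathbf 1$ is a multiple of one of the three eigenvectors. But any such multiple with an entry at least $1/3$ has an entry at most $-1/6$, a contradiction. ∎

### A.3 Omitted Proofs from Subsection 4.3

We use repeatedly that $\|[P,M]\|=\|PM(I-P)\|$ for an orthogonal projection $P$ and a symmetric $M$.

**Proof of Lemma 4.7.** The vector $u$ ranges over all of $\mathbb R^d$, and $0\preceq F\preceq I$.

For the upper bound we may assume $u\in LV$, since all $\Pi_g$ vanish on $(LV)^\perp=\ker F$. Then $\|Fu\|\ge\lambda_+\|u\|$, and
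$$\langle\Pi_gu,Fu\rangle\ge\langle\Pi_gu,F(I-\Pi_g)u\rangle\ge-\gamma\|\Pi_gu\|\|u\|\ge-\frac{\gamma}{\lambda_+}\|\Pi_gu\|\|Fu\| .$$

For the lower bound, suppose $\gamma>0$. Choose $g$ and a unit vector $z\perp LS_g$ such that $y=\Pi_gFz$ has norm $\gamma$. Let $p=(I+\Pi_gF\Pi_g)^{-1}y$. Then $p\in LS_g$ and $\gamma/2\le\|p\|\le1$. For $u=z-p$ we have
$$\Pi_gu=-p,\qquad \Pi_gFu=y-\Pi_gF\Pi_gp=p .$$
By (1), $\mathrm{Harm}(L)\ge\|p\|/\|Fu\|\ge\gamma/(2\sqrt2)\ge\gamma/3$. ∎

The next lemma is known (see [4], and [2, 8] for lines). We include the standard variational proof.

**Lemma A.1.** If $W$ is stable and $\dim W=n$, there is an isomorphism $M:W\to\mathbb R^n$ such that the $c_g$-weighted sum of the orthogonal projections onto $M(S_g\cap W)$ is scalar.

**Proof.** The case $n=1$ is immediate. Otherwise identify $W$ with $\mathbb R^n$, and let $U_g$ be a basis matrix of $S_g\cap W$, omitting zero subspaces. We minimize
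$$f(G)=\sum_gc_g\log\det(U_g^\top GU_g)$$
over PD matrices of determinant one. Write the terms of a minimizing sequence as $\sum_je^{t_j}q_jq_j^\top$, with $t_1\le\dots\le t_n$ and $\sum_jt_j=0$. Pass to a subsequence on which the orthonormal bases $(q_j)$ converge to $(\bar q_j)$.

Let $H_i=\mathrm{span}\{\bar q_1,\dots,\bar q_i\}$. Let $J_g$ be the set of indices $i$ with $S_g\cap H_i\ne S_g\cap H_{i-1}$. An echelon basis shows that, in the basis $(\bar q_j)$, the minor of $U_g$ on rows $J_g$ is nonzero. By the Cauchy–Binet formula and continuity,
$$\log\det(U_g^\top GU_g)\ge\sum_{j\in J_g}t_j-O(1)$$
far enough along the sequence. Put $a_j=\sum_{g:j\in J_g}c_g$, so that $\sum_{j\le i}a_j=i\,\mu(H_i)$. Summation by parts gives
$$f(G)\ge\sum_j\big(a_j-\mu(W)\big)t_j-O(1)=\sum_{i<n}i\big(\mu(W)-\mu(H_i)\big)(t_{i+1}-t_i)-O(1).$$
By stability, all coefficients are positive. So the $t_j$ are bounded, and a minimizer $G$ exists. Its Lagrange condition is $\sum_gc_gU_g(U_g^\top GU_g)^{-1}U_g^\top=\lambda G^{-1}$. Multiplying on both sides by $M=G^{1/2}$ proves the claim. ∎

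**Proof of Theorem 4.8.** Given a splitting into stable subspaces, apply Lemma A.1 to each $W_j$ and map the pieces to mutually orthogonal blocks. Every $\Pi_g$ is then block diagonal, and $F$ is scalar on each block. By Lemma 4.7, this encoding is harmless.

Conversely, suppose that $L$ is harmless. Splittings and densities are preserved by isomorphisms, so assume $L=I$. Since the $\Pi_g$ are symmetric, $\mathbb R^d$ is an orthogonal sum of minimal nonzero subspaces invariant under all of them. This sum is a splitting.

Let $W$ be one of its pieces. Since $F$ commutes with every $\Pi_g$, the eigenspaces of $F|_W$ are invariant. By minimality, $F|_W=\lambda I$. Let $0\ne W'\subseteq W$, and let $P$ and $Q_g$ project orthogonally onto $W'$ and $S_g\cap W'$. Expanding the Frobenius norm gives
$$\operatorname{tr}(P\Pi_g)=\dim(S_g\cap W')+\|P\Pi_g-Q_g\|_{\rm Frob}^2 .$$
Summing with weights $c_g$ yields $\lambda\ge\mu(W')$. Equality holds exactly when $P\Pi_g=Q_g$ for all $g$. That means $W'$ is invariant, which by minimality means $W'=W$. Hence $W$ is stable. ∎

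**Proof of Corollary 4.9.** We use the classification of triples of subspaces (type $D_4$ in [9]). It states that any three subspaces of a finite-dimensional space admit a splitting in which each piece is either a line, or a plane meeting the three subspaces in three distinct lines.

Both sides of the displayed identity decompose along any splitting. The identity holds in a line and fails in such a plane. Lines are stable. Such a plane has density $1/2$, and its three lines have densities $c_1,c_2,c_3$, so it is stable exactly when $\max_gc_g<1/2$. With Theorem 4.8, this proves sufficiency.

A stable subspace cannot split further, since its density would be an average of the densities of its parts. So each piece of a stable splitting is a line or such a plane. If the identity fails, a plane must occur, and then $\max_gc_g<1/2$.

For the last claim, take three distinct lines in $\mathbb R^2$. Put $m-2$ groups, of total weight at least $1/2$, on the first line and one group on each of the others. The plane has no nontrivial splitting and is not stable. Such weights exist for $m\ge3$, and equal weights qualify for $m\ge4$. ∎

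**Proof of Theorem 4.10.** *Upper bound.* Let $r=\dim V$. Choose a basis $b_1,\dots,b_d$ of $\mathbb R^d$ whose first $r$ vectors lie in $\bigcup_gS_g$ and span $V$. For small $\tau>0$, define $L_\tau b_j=\tau^{-j}e_j$. Then $\kappa(L_\tau)=O(\tau^{-(d-1)})$.

By Gaussian elimination, $S_g$ has a basis $(s_j)_{j\in J_g}$ with $s_j\in b_j+\mathrm{span}\{b_i:i<j\}$, for some index set $J_g$. Since $\tau^jL_\tau s_j=e_j+O(\tau)$, we have $\Pi_g=D_g+O(\tau)$, where $D_g$ is the coordinate projection onto $J_g$. The $D_g$ commute, so $\gamma=O(\tau)$.

If $b_j\in S_g$, then $j\in J_g$. Thus $\sum_gc_gD_g\succeq(\min_gc_g)I$ on $L_\tau V=\mathrm{span}\{e_1,\dots,e_r\}$, and $\lambda_+\ge\min_gc_g-O(\tau)$. Lemma 4.7 gives $\mathrm{Harm}(L_\tau)=O(\tau)$. Take $\tau$ to be a small constant multiple of $\varepsilon$.

*The population for the lower bound.* Fix $1\le k<d$. Let $E_k$ be the $(d-k)\times k$ matrix whose only nonzero entry is a one in its first row and last column. Choose a finite family of $k$-dimensional subspaces with the following property. In every orthonormal basis, the family contains the graphs $\{(y,Z_iy):y\in\mathbb R^k\}$ of two matrices satisfying
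$$\|Z_1\|<0.01,\qquad\|Z_2-0.1E_k\|<0.01 .$$
Any sufficiently fine net of the Grassmannian works. Indeed, each condition defines a nonempty open set, and orthogonal changes of basis act by isometries.

Let $S_1,\dots,S_m$ list these families for all $k$. Take $A=I$ and $c_g$ proportional to $2^{-g}$. Fix any encoding $L$.

*Step 1: all commutators are $O(\gamma)$.* Put
$$F_g=\sum_{h\ge g}c_h\Pi_h,\qquad \gamma_g=\max_{1\le h\le m}\|[\Pi_h,F_g]\|,\qquad r_g=\sum_{h>g}c_h<c_g .$$
Fix $g$ and $h$. Write $P=\Pi_g$, $\bar P=I-P$, $Q=\Pi_h$ and $Y=PQ\bar P$. Then
$$P[F_g,Q]\bar P=(PF_gP)Y-Y(\bar PF_g\bar P)+(PF_g\bar P)Q\bar P-PQ(PF_g\bar P).$$
Here $PF_gP\succeq c_gP$, $\|\bar PF_g\bar P\|\le r_g$ and $\|PF_g\bar P\|\le\gamma_g$. Hence
$$(c_g-r_g)\,\|[\Pi_g,\Pi_h]\|\le3\gamma_g .$$
Also $\gamma_1=\gamma$ and $\gamma_{g+1}\le\gamma_g+c_g\max_h\|[\Pi_g,\Pi_h]\|$. By induction, $\|[\Pi_g,\Pi_h]\|\le K\gamma$ for all $g,h$, where $K$ depends only on $m$.

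*Step 2: some commutator is large.* Using the singular value decomposition, choose orthonormal bases in which $L=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_1\ge\dots\ge\sigma_d$. Some $k$ satisfies $\sigma_{k+1}/\sigma_k\ge\kappa(L)^{-1/(d-1)}$. Split $L=\mathrm{diag}(\Sigma_1,\Sigma_2)$ after coordinate $k$. The two graphs above are mapped to the graphs of $Y_i=\Sigma_2Z_i\Sigma_1^{-1}$. We have $\|Y_i\|\le0.11$, and the entry in the first row and last column gives
$$\|Y_2-Y_1\|\ge0.08\,\sigma_{k+1}/\sigma_k .$$
Let $P_i$ project orthogonally onto the graph of $Y_i$. Put $U=\binom{I}{Y_1}$ and $N=(-Y_1\ \ I)$. Since $P_1U=U$ and $NP_1=0$,
$$N[P_2,P_1]U=NP_2U=(Y_2-Y_1)(I+Y_2^\top Y_2)^{-1}(I+Y_2^\top Y_1).$$
Now $\|N\|\|U\|\le1.02$, and the product of the last two factors has least singular value at least $0.98/1.02$. So $\|[P_1,P_2]\|\ge\frac12\|Y_2-Y_1\|$.

Combining the two steps with Lemma 4.7,
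$$3K\cdot\mathrm{Harm}(L)\ge K\gamma\ge0.04\,\kappa(L)^{-1/(d-1)}. \qquad ∎$$

### A.4 Omitted Proofs from Subsection 4.4

**Proof of Theorem 4.12.** *Part 1.* We use two standard facts: the map $X\mapsto X^{-1/2}$ reverses the order $\preceq$ on PD matrices (Löwner–Heinz), and $\delta$ is a complete metric on them [17].

The map $\Psi$ reverses order, and $\Psi(tG)=t^{-1}\Psi(G)$. So $T$ preserves order, and $T(tG)=\sqrt t\,T(G)$. Applying $T$ to $e^{-r}G\preceq G'\preceq e^rG$ shows that $\delta(T(G),T(G'))\le\frac12\delta(G,G')$. Banach's fixed-point theorem now applies.

*Part 2.* Let $G=L^\top L$. With respect to $V\oplus V^\perp$, let $G_0$ be its block on $V$, and $G_1:V^\perp\to V$ its off-diagonal block. Extend $\Psi(G_0)$ by zero on $V^\perp$. Since $\Pi_g=LU_g(U_g^\top GU_g)^{-1}U_g^\top L^\top$, we have
$$F=L\,\Psi(G_0)\,L^\top,\qquad L^\top v=G\,\Psi(G_0)\,G\,w^\star. \tag{3}$$
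Accuracy is therefore equivalent to
$$G_0\Psi(G_0)G_0=\lambda I\qquad\text{and}\qquad G_0\Psi(G_0)G_1=0$$
for some $\lambda>0$. The second equation says that $G_1=0$. By homogeneity, the first says that $\Psi(G_0/\lambda)=(G_0/\lambda)^{-2}$, that is, $G_0=\lambda G^\star$.

*Part 3.* In the original coordinates, group $g$ moves by $c_gL^\top\Pi_gw$. This vector lies in $L^\top LS_g\subseteq GV=V$.

*Part 4.* Let $a$ and $b$ be the least and greatest eigenvalues of $\Psi(I)$ on $V$. Then $T(b^{-1}I)\succeq b^{-1}I$ and $T(a^{-1}I)\preceq a^{-1}I$. So $T$ preserves the closed order interval $[b^{-1}I,a^{-1}I]$, which must therefore contain $G^\star$. Take $L=(G^\star)^{1/2}$ on $V$ and $L=b^{-1/2}I$ on $V^\perp$. ∎

**Proof of Corollary 4.13.** Assume $A=I$, so that the encoding to be tested is the identity.

Let $L$ be accurate and harmless. By Remark 3.3 and Theorem 4.12, we may assume that $L$ is PD, preserves $V$, and equals $(G^\star)^{1/2}$ there. By (3), $F=L^{-2}$ on $V$. By Lemma 4.7, $LS_g$ is invariant under $F$, and hence under $F^{1/2}$, which equals $L^{-1}$ on $V$. Thus $LS_g=S_g$. The identity encoding therefore has the same projections as $L$, and is harmless by Lemma 4.7.

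Conversely, suppose that the identity is harmless. Then $F_0=\Psi(I)$ preserves every $S_g$. Let $L=F_0^{-1/2}$ on $V$ and $L=I$ on $V^\perp$. Then $LS_g=S_g$, so the projections are unchanged and $L$ is harmless. Moreover, $L^\top FL$ is the orthogonal projection onto $V$, so $L$ is accurate. ∎

**Proof of Proposition 4.14.** Let $d=m=2$, $S_g=\mathrm{span}\{e_g\}$ and $B_1=I$, and let $B_2$ be non-diagonal. With $G=L^\top L$,
$$L^\top v=G\sum_g\frac{e_ge_g^\top GB_g}{G_{gg}}\,w^\star .$$
Accuracy would give $e_g^\top GB_g/G_{gg}=\lambda e_g^\top G^{-1}$ for $g=1,2$. For $g=1$, the second entry reads $G_{12}/G_{11}=-\lambda G_{12}/\det G$, so $G_{12}=0$. The equation for $g=2$ then makes $B_2$ diagonal, a contradiction.

For larger $m$, replace group 1 by $m-1$ groups with subspace $S_1$ and inverse cost $I/(m-1)$. This leaves $v$ unchanged. ∎
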